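# The cost of normalizing the inner weights of ExSpliNet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many weights the spline network ExSpliNet needs when its inner weights are confined to a simplex, as they are in its implementation. The task is to approximate a Sobolev ball of order $r$ in $D$ variables with accuracy $\epsilon$. The network has $L<D$ levels of equal size and fixed degrees, the outer degree being at least $r+D$. For a fixed, sufficiently large number of trees, the required number of weights has exact order $\epsilon^{-(D+L)/r}$. Under the constraint in the original definition of the model it has order $\epsilon^{-D/r}$. For one level, piecewise linear inner functions, and the $L_2$-norm, we determine the exact trade-off between trees and weights, from a constant number of trees up to nearly $\epsilon^{-(D-1)/r}$. Along the way, we extend the sharp lower bound for sums of ridge functions to trainable polynomial features of any fixed degree.

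## 1. Introduction

The ExSpliNet model of Fakhoury, Fakhoury, and Speleers [2] is a sum of $T$ terms, called *trees*. Each tree computes $L$ additive spline features of the input and passes them to a tensor-product spline on $[0,1]^L$. The features must stay in $[0,1]$, so the inner weights have to be constrained.

The definition of the model bounds the largest weight of each inner function. The implementation [2, Section 8] uses a simpler rule: all the weights of a feature are nonnegative and sum to one. The proof of the universal approximation theorem [2, Theorem 7.1] also rescales the weights to have sum at most one. We show that this simplification changes the approximation order.

### 1.1. Approximation rates of Kolmogorov networks

An error estimate is given in [2] for $L=D$. It reaches accuracy $\epsilon$ on a Sobolev ball of order $r$ with $O(\epsilon^{-D/r})$ weights. For $L=1$, universality is deduced from Kolmogorov's theorem [4] without explicit sizes. The range $1<L<D$ is left open [2, Remark 7.5].

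For the related Kolmogorov–Arnold networks, upper bounds are known for compositionally smooth targets [6] and, with growing depth, for Sobolev balls [14]. Ni et al. [8] recently proved lower bounds for unconstrained spline networks of any depth by means of the VC-dimension. Arguments that only count parameters do not give lower bounds above $\epsilon^{-D/r}$. To go further, one must show that most of the parameters cannot be used.

### 1.2. Lower bounds for superpositions

Maiorov [7] proved that sums of $T$ ridge functions approximate Sobolev balls in $L_2$ with exact order $T^{-r/(D-1)}$. Geuchen et al. [3] obtained the order $T^{-r/(D-L)}$ for functions of $L$ linear features. For fixed nonlinear features of class $C^1$ and $L=1$, Vitushkin and Henkin [13] proved that the superpositions are nowhere dense. We need a quantitative bound for nonlinear features that depend on the target, and we are not aware of one for general polynomial features.

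### 1.3. Contributions of the paper

Set $K:=\epsilon^{-1/r}$. We assume that $L<D$, that all levels have the same sizes, and that the degrees are fixed. The lower bounds hold for all positive degrees and unrestricted outer weights. The upper bounds require an outer degree of at least $r+D$ and at least a certain constant number of trees.

First, we show that for fixed $T$ the normalized network needs exactly of the order of
$$K^{D+L}$$
weights, in every $L_k$-norm. Under the original constraint the order is $K^D$. Thus each level costs as much as an additional input variable.

Second, we determine how far additional trees can repair this loss. For $L=1$, piecewise linear inner functions, the $L_2$-norm, and $T\le K^{D-1}/(\log K)^2$, the exact order is
$$K^D\max_{1\le J\le D-1}\Bigl(\frac{K^J}{T}\Bigr)^{1/(2^J-1)}.$$
For all other numbers of levels, inner degrees, and norms, we prove a similar formula up to a factor $T^{L/(D-L)}$.

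Third, we prove the lower bound $T^{-r/(D-L)}$ for sums of $T$ arbitrary continuous functions of $L$ polynomial features of bounded degree.

### 1.4. Outline of the paper

Section 2 fixes the notation and Section 3 prepares a counting argument. Sections 4 and 5 bound the sizes of the inner and outer functions from below. Section 6 contains the construction. The main theorems are assembled in Section 7 and illustrated in Section 8. We conclude in Section 9.

## 2. Preliminaries on the model

Let $B_1,\ldots,B_N$ be the B-splines of degree $p\ge1$ on the open uniform knot sequence in $[0,1]$ with spacing $h:=1/(N-p)$. They are nonnegative and sum to one. The support $\omega_i$ of $B_i$ has length between $h$ and $(p+1)h$, and $B_{i'}$ vanishes on $\omega_i$ if $|i'-i|>p$. The Greville abscissae $\xi_i^*\in\omega_i$ satisfy
$$\sum_i\xi_i^*B_i(x)=x,\qquad 0\le\xi_{i+1}^*-\xi_i^*\le h.\tag{1}$$
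The knots divide $[0,1]^D$ into *cells* of side $h$.

**Definition 2.1.** A network with architecture $(T,N,M)$ is a function
$$E(x)=\sum_{t=1}^T\Phi_t(y_t(x)),\qquad y_{t,\ell}(x)=\sum_{d=1}^D\Psi_{t,\ell,d}(x_d),\qquad \Psi_{t,\ell,d}=\sum_{i=1}^Nv_i^{t,\ell,d}B_i,$$
where $y_t=[y_{t,1},\ldots,y_{t,L}]$. Each $\Phi_t$ is a tensor-product spline on $[0,1]^L$ of degree $q\ge1$, with $M$ B-splines on open uniform knots per direction. The number of weights is $T(DLN+M^L)$.

The inner weights are nonnegative, and one of the following conditions is imposed for all $t,\ell$:
$$\sum_d\max_i v_i^{t,\ell,d}\le1,\tag{B}$$
$$\sum_d\sum_i v_i^{t,\ell,d}\le1.\tag{S}$$
Condition (B) is the original one, and (S) is that of [2, Remark 3.3]. The implementation imposes (S) with equality. Our lower bounds allow inequality and our constructions achieve equality, so the results cover both versions.

For $1\le k\le\infty$ and an integer $r\ge1$, let $U_k^r$ be the set of functions on $[0,1]^D$ with $\|\partial^\alpha f\|_k\le1$ for all $|\alpha|\le r$.

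**Definition 2.2.** An architecture *has accuracy* $\epsilon$ if every $f\in U_k^r$ satisfies $\|f-E\|_k\le\epsilon$ for some admissible choice of its weights. Let $n_S(\epsilon,T)$ be the least number of weights of such an architecture with at most $T$ trees under (S). Define $n_B(\epsilon,T)$ in the same way under (B).

Unless stated otherwise, $1\le L<D$, the accuracy $\epsilon$ is sufficiently small, and
$$1\le T\le K^{D-1}/(\log K)^2,\qquad K:=\epsilon^{-1/r}.\tag{2}$$
All constants, including those in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $D,L,r,p,q,k$. We set
$$\rho:=1+\frac1L,\qquad X_j:=\max_{1\le J\le j}\Bigl(\frac{K^J}{T}\Bigr)^{1/(\rho^J-1)}.\tag{3}$$
Since $\rho^J-1\ge J/L$, we have
$$(K/T)^L\le X_{D-1}\le X_D\le K^L.\tag{4}$$
Moreover, $X_{D-1}\to\infty$ as $\epsilon\to0$, uniformly in the range (2).

## 3. Sign patterns and test functions

We use the theorem of Warren [15], in the version that allows zero signs [11]. It implies that $Q$ real polynomials of degree at most $\Delta\ge1$ in $s\ge1$ variables take at most $(CQ\Delta)^s$ sign vectors, where $C$ is absolute. Following an idea of Maiorov [7], we count linear parameters separately to avoid a logarithmic loss.

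**Lemma 3.1.** *There is an absolute $\eta_0>0$ with the following property. Consider $Z$ matrices $A(\theta)$, each with $Q$ rows and at most $\eta_0Q$ columns. Suppose their entries are polynomials of degree at most $\Delta$ in $\theta\in\mathbb R^s$, and*
$$\log Z+s\log(2Q\Delta)\le\eta_0Q.\tag{5}$$
*Then there is $\sigma\in\{\pm1\}^Q$ such that every vector $z=A(\theta)w$, for any of the matrices and any $\theta,w$, satisfies $\sigma_jz_j>0$ for fewer than $3Q/4$ indices $j$.*

*Proof.* Fix $A=A(\theta)$. A small perturbation of $w$ preserves the nonzero signs of $Aw$ and gives each nonzero row $A_j$ a sign $\tau_j=\pm1$. It suffices to count these sign vectors.

The polyhedron defined by $\tau_jA_jw\ge1$ for all nonzero rows is nonempty. A minimal face of it has the form $\{w:A_Sw=\tau_S\}$, where $S$ indexes linearly independent rows. The sign vector is therefore that of
$$A\,A_S^\top\operatorname{adj}(A_SA_S^\top)\,\tau_S.$$
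There are at most $(2\mathrm e/\eta_0)^{\eta_0Q}$ choices of $(S,\tau_S)$. For each of them, the displayed vector is polynomial in $\theta$ of degree at most $2Q\Delta$. Hence the total number of sign vectors is at most
$$Z\,(2\mathrm e/\eta_0)^{\eta_0Q}(2CQ^2\Delta)^s.$$
By (5), this is less than $\exp(Q/8)$ if $\eta_0$ is small. By Hoeffding's inequality, a random $\sigma$ agrees with a given sign vector in at least $3Q/4$ places with probability at most $\exp(-Q/8)$. ∎

Fix a smooth function $0\le\varphi\le1$ with compact support in $(0,1)^D$ that equals one on $[1/4,3/4]^D$. For a positive integer $G$ and signs $\sigma_j$, $j\in\{0,\ldots,G-1\}^D$, put
$$F_\sigma(x):=\sum_j\sigma_j\varphi(Gx-j).$$
Then $cG^{-r}F_\sigma\in U_\infty^r\subseteq U_k^r$ for a constant $c>0$. The outer weights can be rescaled freely. Consequently, for each fixed $\delta>0$ there is $G\asymp K$ such that

> $(*)$ an architecture with accuracy $\epsilon$ approximates every $F_\sigma$ with $L_1$-error less than $\delta$.

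The next lemma recovers most of the signs from polynomial moments on cells. Let $\mathbb P_e$ denote the polynomials in $D$ variables of total degree at most $e$.

**Lemma 3.2.** *Let $1/h\le G/2$ be a positive integer. Let $\mathcal J$ be the set of $j$ for which the cube $(j+[0,1]^D)/G$ lies in a cell $c(j)$ of side $h$. Then $|\mathcal J|\ge(G/2)^D$. Moreover, there are a constant $\delta>0$, an integer $e\asymp Gh$, and polynomials $g_j\in\mathbb P_e$ such that $\|E-F_\sigma\|_1<\delta$ implies*
$$\sigma_j\int_{c(j)}Eg_j>0$$
*for at least three quarters of the indices $j\in\mathcal J$. Here $E$ is any integrable function.*

*Proof.* In each direction the knots cut fewer than $G/2$ of the $G$ intervals. This proves the first claim.

For odd $\nu$, the function $\kappa(u):=\sin^2(\nu\arcsin u)/(\nu u^2)$ is a polynomial of degree $2\nu-2$. On $[-1,1]$ it satisfies
$$0\le\kappa(u)\le\min\{\nu,1/(\nu u^2)\},\qquad \kappa(u)\ge4\nu/\pi^2\quad\text{for }|u|\le1/\nu.$$
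Let $x^j$ be the center of the $j$-th cube. Define $g_j$ as the multiple of $\prod_d\kappa((x_d-x_d^j)/h)$ with integral one over $c(j)$.

The integral of $\kappa$ over $1/(4Gh)\le|u|\le1$ is at most $8Gh/\nu$. Choose $\nu\asymp Gh$ with a large enough constant. Then at least three quarters of the mass of $g_j$ lies where $\varphi(Gx-j)=1$, so $\sigma_j\int_{c(j)}F_\sigma g_j\ge1/2$.

The bounds on $\kappa$ also give $\sum_{j:c(j)=c}g_j\lesssim(\nu/h)^D\lesssim G^D$ on each cell $c$. Hence
$$\sum_{j\in\mathcal J}\Bigl|\int_{c(j)}(E-F_\sigma)g_j\Bigr|\lesssim\delta G^D,$$
and only $O(\delta G^D)$ signs can be wrong. ∎

## 4. Size of the inner functions

On a cell, the features are polynomials. We show that all superpositions of given polynomial features satisfy a linear differential equation of controlled order and degree. The idea of finding differential equations for superpositions by counting goes back to Hilbert and Ostrowski [9].

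**Proposition 4.1.** *Let $y_1,\ldots,y_T:\mathbb R^D\to\mathbb R^L$ be polynomial maps of degree at most $p$. Set $m:=\lceil CT^{1/(D-L)}\rceil$, where $C\ge1$ is a sufficiently large constant. There is a nonzero operator $\mathcal A=\sum_{|\alpha|\le m}a_\alpha\partial^\alpha$, with $a_\alpha\in\mathbb P_{pm}$, such that $\mathcal A(\Phi\circ y_t)=0$ for all $t$ and all smooth $\Phi$.*

*Proof.* By the chain rule,
$$\partial^\alpha(\Phi\circ y_t)=\sum_{|\beta|\le m}c_{t,\alpha,\beta}\,(\partial^\beta\Phi)\circ y_t,\qquad c_{t,\alpha,\beta}\in\mathbb P_{pm}.$$
It suffices to solve the homogeneous linear system
$$\sum_\alpha a_\alpha c_{t,\alpha,\beta}=0\qquad\text{for all }t,\beta.\tag{6}$$
It has $\binom{m+D}{D}\binom{pm+D}{D}$ unknowns and at most $T\binom{m+L}{L}\binom{2pm+D}{D}$ equations. There are more unknowns than equations once $\binom{m+D}{D}>2^DT\binom{m+L}{L}$, which holds for large $C$. ∎

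**Theorem 4.2.** *Let $1\le L<D$ and $p,r\ge1$. For every integer $T\ge1$ there is a smooth $f\in U_\infty^r$, with compact support in $(0,1)^D$, such that*
$$\Bigl\|f-\sum_{t=1}^T\Phi_t\circ y_t\Bigr\|_1\gtrsim T^{-r/(D-L)}$$
*for all polynomial maps $y_t:\mathbb R^D\to\mathbb R^L$ of degree at most $p$ and all continuous $\Phi_t:\mathbb R^L\to\mathbb R$.*

*Proof.* Take $G:=C_1m$ with a large integer constant $C_1$, and apply Lemma 3.2 with $h=1$. Thus $e\asymp G$. Write $E=\sum_t\Phi_t\circ y_t$.

We first bound the dimension of the possible moments of $E$ for fixed features. Let $\mathcal A^*$ be the formal adjoint of $\mathcal A$ and put $\chi(x):=\prod_dx_d(1-x_d)$. Define
$$W:=\{\mathcal A^*(\chi^mb):b\in\mathbb P_{e-(2D+p)m}\}\subseteq\mathbb P_e.$$
Integration by parts shows that $E$ is orthogonal to $W$ on the cube when the $\Phi_t$ are smooth. By uniform approximation, the same holds when they are continuous.

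Let $m'\le m$ be the order of $\mathcal A^*$. Choose a hyperplane $\{\zeta=0\}$, with $\zeta$ affine, on which the principal symbol of $\mathcal A^*$ at $\nabla\zeta$ is not identically zero. Suppose $j\ge m'$ and $b$ is a polynomial not divisible by $\zeta$. Then $\mathcal A^*(\zeta^jb)$ is $\zeta^{j-m'}$ times a polynomial that is not identically zero on the hyperplane. So the kernel of $\mathcal A^*$ contains no nonzero polynomial multiple of $\zeta^{m'}$, and its dimension in $\mathbb P_e$ is $O(me^{D-1})$. It follows that
$$\dim\mathbb P_e-\dim W\lesssim me^{D-1}\lesssim G^D/C_1.\tag{7}$$

We now vary the features. Collect their $s=O(T)$ coefficients in a vector $\theta$. The entries of (6) are polynomials in $\theta$ of degree at most $m$. Cramer's rule over $\mathbb R(\theta)$ gives a nonzero solution $\mathcal A_\theta$ that is polynomial in $\theta$ of degree $G^{O(1)}$.

Orthogonality to the corresponding space $W_\theta$ is a linear system for the moments of $E$, again with polynomial entries. We apply Cramer's rule once more, using a nonzero minor of maximal size. For $\theta$ outside the zero set of a nonzero polynomial, we obtain
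$$\Bigl(\int Eg_j\Bigr)_j=A(\theta)w\qquad\text{for some }w.$$
Here $A$ is a single polynomial matrix of degree $G^{O(1)}$. By (7), it has $O(G^D/C_1)$ columns.

Since $T\le G^{D-1}$, Lemma 3.1 applies with $Q=G^D$ and $Z=1$ when $C_1$ is large. Together with Lemma 3.2, it gives a sign vector $\sigma$ such that $\|E-F_\sigma\|_1\ge\delta$ for all nonexceptional $\theta$ and all outer functions. By continuity, this holds for every $\theta$. Take $f:=cG^{-r}F_\sigma$. ∎

The order in Theorem 4.2 is sharp, since linear features already attain it [3].

**Corollary 4.3.** *An architecture with at most $T$ trees and accuracy $\epsilon$ satisfies $Kh\lesssim T^{1/(D-L)}$, under either (B) or (S).*

*Proof.* Place a translate of $h^rf(x/h)$ in every cell, with $f$ from Theorem 4.2. The resulting function belongs to $U_\infty^r$. Applying the theorem on each cell gives $\epsilon\gtrsim h^rT^{-r/(D-L)}$. ∎

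## 5. Size of the outer functions

Under (S), only a few inner weights can be large. The features therefore take most of their values in a small part of $[0,1]^L$. The next lemma describes this part.

**Lemma 5.1.** *Let $z_{d,i}\in[0,\infty)^L$, where $1\le d\le D$ and $i$ takes $G$ values, satisfy $\sum_{d,i}|z_{d,i}|_1\le a$. Fix $1\le J\le D$ and $\Gamma\ge1$, and put $m_j:=\Gamma^{\rho^{j-1}}$. Apart from at most*
$$\Gamma^{L(\rho^J-1)}G^{D-J}$$
*exceptional indices $(i_1,\ldots,i_D)$, the sums $\sum_dz_{d,i_d}$ lie in a union of cubes. For each $j=1,\ldots,J$, this union has at most $(m_j/\Gamma)^L$ cubes of side $Da/m_j$.*

*Proof.* Note that $m_1\cdots m_{j-1}=\Gamma^{L(\rho^{j-1}-1)}=(m_j/\Gamma)^L$. At most $m_j$ pairs $(d,i)$ have $|z_{d,i}|_1>a/m_j$.

Arrange the $D$ terms of a sum by decreasing norm, breaking ties by $d$. Call the index exceptional if the $j$-th term has norm greater than $a/m_j$ for every $j\le J$. There are at most $m_1\cdots m_JG^{D-J}$ such indices.

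Otherwise, let $j$ be the first position where this fails. There are at most $m_1\cdots m_{j-1}$ choices for the first $j-1$ terms. The sum of the remaining terms lies in $[0,Da/m_j]^L$. ∎

The classification in this proof depends only on the relative order of the numbers $|z_{d,i}|_1$ and $a/m_j$. The lower corner of each cube is a sum of fewer than $D$ of the vectors $z_{d,i}$.

### 5.1. Arbitrary levels and degrees

**Proposition 5.2.** *Suppose $(T',N,M)$ has accuracy $\epsilon$ and $T'\le T$. Under (B), we have $T'M^L\gtrsim K^D$. Under (S), we have*
$$T'M^L\gtrsim\frac{K^DX_D}{(1+Kh)^L}.$$

*Proof.* By (4), we may assume $M\le K^{2D}$. Choose $G$ as in $(*)$ with $\delta=2^{-D-2}$, and let $\|E-F_\sigma\|_1<\delta$. Averaging over $u\in[1/4,3/4]^D$, we find a shift $u$ such that
$$\sum_j\bigl|E((j+u)/G)-\sigma_j\bigr|<G^D/4.$$
So the values of $E$ on this grid have the sign $\sigma_j$ at more than three quarters of the points.

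Regard the sampled inner values $\Psi_{t,\ell,d}((i+u_d)/G)$ as a vector $\theta$ of $s=T'LDG$ parameters. The shift then plays no further role. Under (S), the sampled values of each tree sum to at most
$$a:=L((p+1)Gh+1)\asymp1+Kh,$$
because each $\omega_i$ contains at most $(p+1)Gh+1$ sample points.

Let $J$ attain the maximum defining $X_D$. Set $\Gamma^L:=\eta X_D$ for a small constant $\eta\in(0,1)$, so that $\Gamma\ge1$ for small $\epsilon$. Apply Lemma 5.1 to each tree.

The classification in the lemma is determined by the signs of $K^{O(1)}$ affine functions of $\theta$. So is the position of each sampled feature relative to the outer knots. This divides the parameters into $Z\le K^{O(s)}$ classes.

Within a class, the vector of sampled outputs has the form $A(\theta)w$, with $A$ polynomial of degree at most $qL$. The vector $w$ has one free entry for each grid point that is exceptional for some tree. Its other entries are the outer weights used at the remaining points.

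A cube of side $b$ meets the supports of $O((1+Mb)^L)$ outer B-splines. Hence the number of columns is at most a constant times
$$T'\Gamma^{L(\rho^J-1)}G^{D-J}+T'\sum_{j=1}^J\Bigl(\frac{m_j}{\Gamma}\Bigr)^L\Bigl(1+\frac{aM}{m_j}\Bigr)^L.$$
Since $(m_j/\Gamma)^L\le\Gamma^{L(\rho^J-1)}$ and $T\Gamma^{L(\rho^J-1)}=\eta^{\rho^J-1}K^J$, this is at most a constant times
$$\eta^{1/L}G^D+\frac{T'(aM)^L}{\eta X_D}.\tag{8}$$

By (2), the left side of (5) is $O(TG\log K)=o(G^D)$. Every $\sigma$ can be matched, so Lemma 3.1 forces some matrix to have more than $\eta_0G^D$ columns. For small $\eta$, the second term in (8) must then be $\gtrsim G^D$. This proves the claim under (S).

Under (B), use the same argument with all $T'M^L$ outer weights as the entries of $w$. ∎

### 5.2. One level with piecewise linear inner functions

Proposition 5.2 weakens when the inner grid is coarse, because a feature may then sweep across many outer knots within one cell. For $L=p=1$ we can account for this exactly.

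**Proposition 5.3.** *Let $L=p=1$. If $(T',N,M)$ has accuracy $\epsilon$ under (S) and $T'\le T$, then $T'M\gtrsim K^DX_{D-1}$.*

*Proof.* Again assume $M\le K^{2D}$. Choose $G$ as in $(*)$, with $\delta$ from Lemma 3.2. If $1/h>G/2$, then $Kh\lesssim1$ and Proposition 5.2 gives the claim. Otherwise, Lemma 3.2 applies, and we have $N\le G$ and $eN\lesssim G$.

Let $\theta$ collect the $s=T'DN$ inner weights. These are the values of the inner functions at their knots. The inequality in $(*)$ is strict, so after a small perturbation within (S) we may assume that no inner function has a zero slope.

Write $\Phi_t^{(-\nu)}$ for the successive antiderivatives of $\Phi_t$. On a cell $c$, the feature $y_t$ is affine, with slopes $\beta_1,\ldots,\beta_D$. For $g\in\mathbb P_e$, repeated integration by parts gives
$$\int_c\Phi_t(y_t)\,g=\sum_{v\text{ vertex of }c}\ \sum_{|\alpha|\le e}\pm\frac{\partial^\alpha g(v)}{\prod_d\beta_d^{\alpha_d+1}}\,\Phi_t^{(-|\alpha|-D)}(y_t(v)).\tag{9}$$
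The signs depend only on $\alpha$ and the position of $v$ in $c$. Thus the moments only involve the values of the features at the $N^D$ vertices.

Let $J\le D-1$ attain the maximum defining $X_{D-1}$, and put $\Gamma:=\eta X_{D-1}$. Apply Lemma 5.1 to the inner weights of each tree, with $a=1$ and $N$ in place of $G$.

At an exceptional vertex, treat the $O(e)$ antiderivative values in (9) as free linear parameters. On an interval of length $D/m_j$ from the lemma, all these antiderivatives are derivatives of the single spline $\Phi_t^{(-e-D)}$. It has degree $q+e+D$ and simple knots. On that interval it is a linear combination of $O(e+M/m_j)$ monomials and truncated powers. Treat their coefficients as free linear parameters.

The total number of linear parameters is at most a constant times
$$T'e\,\Gamma^{2^J-1}N^{D-J}+T'\sum_{j=1}^J\frac{m_j}{\Gamma}\Bigl(e+\frac M{m_j}\Bigr)\lesssim\eta G^D+\frac{T'M}{\eta X_{D-1}}.\tag{10}$$
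Here we used $eN^{D-J}\lesssim G^{D-J}$, which holds because $J\le D-1$.

Fix the classification in Lemma 5.1. Also fix the positions of the vertex features and interval endpoints relative to the outer knots. There are $K^{O(s)}$ possibilities. Multiply all moments by the product of the $(2e+2)$-th powers of all slopes. This factor is positive and clears the denominators in (9).

For each possibility, the rescaled vector $(\int_{c(j)}Eg_j)_{j\in\mathcal J}$ has the form $A(\theta)w$, with $A$ polynomial of degree $K^{O(1)}$. Condition (5) follows from (2) as before. Lemmas 3.1 and 3.2 force (10) to be $\gtrsim G^D$. Taking $\eta$ small completes the proof. ∎

## 6. Construction of the networks

In this section $q\ge r+D$ and $N\ge4p+4$. For $i\in\{1,\ldots,N\}^D$, write $B_i(x):=\prod_dB_{i_d}(x_d)$, $\omega_i:=\prod_d\omega_{i_d}$, and $\xi_i^*:=[\xi_{i_1}^*,\ldots,\xi_{i_D}^*]$.

### 6.1. Local approximation

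We use the following theorem of Petrushev [10]. Suppose that univariate spaces $V_R$ of dimension $O(R)$ approximate every $g\in H^r(-1,1)$ in $L_2$ with error $O(R^{-r}\|g\|_{H^r})$. Set $r':=r+(D-1)/2$. Then there are fixed sets of $O(R^{D-1})$ unit vectors $\lambda$ such that sums $\sum_\lambda S_\lambda(\lambda\cdot u)$, with $S_\lambda\in V_R$, approximate every $g\in H^{r'}(\mathbb R^D)$ with $L_2$-error $O(R^{-r'}\|g\|_{H^{r'}})$ on the ball $|u|\le1/2$.

**Lemma 6.1.** *Let $R$ be a positive integer, and assume $R=1$ or $k=2$. There is a set $\Lambda\subset[-1,1]^D$ of size $O(R^{D-1})$ such that every $f\in U_k^r$ satisfies*
$$\Bigl\|f-\sum_{\lambda\in\Lambda}\sum_iB_i(x)\,S_{i,\lambda}\bigl(\lambda\cdot(x-\xi_i^*)/h\bigr)\Bigr\|_k\lesssim(h/R)^r$$
*for suitable splines $S_{i,\lambda}$ of degree $q-D$ with simple knots in $\mathbb Z/R$.*

*Proof.* In the variable $u=(x-\xi_i^*)/h$, the set $\omega_i$ is a box that contains the origin and has sides between $1$ and $p+1$. By the Bramble–Hilbert lemma [1], there is a polynomial $P_i$ of degree less than $r$ such that the Sobolev norm of $f-P_i$ on this box is at most a constant times the order-$r$ seminorm of $f$ there. All such polynomials are sums of ridge polynomials of degree less than $r$ in a fixed finite set of directions. This gives the local approximation for $R=1$.

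For $k=2$, extend $f-P_i$ to a function $g\in H^r(\mathbb R^D)$ of comparable norm. Removing its frequencies above $R$ causes an error $O(R^{-r}\|g\|_{H^r})$. What remains has $H^{r'}$-norm $O(R^{r'-r}\|g\|_{H^r})$. After a fixed dilation, Petrushev's theorem approximates it on the box with error $O(R^{-r}\|g\|_{H^r})$ by ridge splines of the required kind.

Finally, scale back and sum the local estimates. This is possible because the $B_i$ form a nonnegative partition of unity whose supports have bounded overlap. ∎

### 6.2. Encoding the local approximants

We give each local approximant its own region of the outer domain, addressed by a positional code. Such codes originate in Kolmogorov's construction [4]; see also [12]. We obtain products by finite differences in the inner weights, a standard device in network approximation [5]. What is specific to (S) is the cost of each digit.

Call $I\subseteq\{1,\ldots,N\}$ *sparse* if it has at least two elements and any two of them differ by at least $2p+2$.

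**Proposition 6.2.** *Let $I_1,\ldots,I_D$ be sparse, with $|I_d|\lesssim m_d$ and $m_d\ge1$. Let $\lambda\in[-1,1]^D$, and let the $S_i$ be splines as in Lemma 6.1. Suppose that*
$$M\ge CR\max_d\,m_d(m_dm_{d+1}\cdots m_D)^{1/L}\tag{11}$$
*for a sufficiently large constant $C$. Then*
$$\sum_{i\in I_1\times\cdots\times I_D}B_i(x)\,S_i\bigl(\lambda\cdot(x-\xi_i^*)/h\bigr)\tag{12}$$
*is a uniform limit of networks with architecture $(2^D,N,M)$ that satisfy (S) with equality. Under (B), it suffices that $M\ge CR(m_1\cdots m_D)^{1/L}$.*

*Proof.* We work with the scaled features $z=(M-q)y$, so that the outer knots are integers. Put $\mu_d:=\lceil|I_d|^{1/L}\rceil$ and choose injections $\pi_d:I_d\to\{1,\ldots,\mu_d\}^L$. The code
$$\pi(i):=\sum_d\mu_{d+1}\cdots\mu_D\,\pi_d(i_d)\in\mathbb Z^L$$
is injective. Set $H:=2(p+1)D+q+4$.

For $i\in I_d$ and $|i'-i|\le p$, give $B_{i'}(x_d)$ the following scaled weight at level $\ell$:
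$$HR\,\mu_{d+1}\cdots\mu_D\,\pi_{d,\ell}(i)+\mathbf 1_{\{\ell=1\}}R\lambda_d(\xi_{i'}^*-\xi_i^*)/h.$$
Set the other weights to zero. By (1), the displayed weights are positive and at most $2HR\mu_d\cdots\mu_D$. There are $O(m_d)$ of them for the variable $x_d$. By (11), their total at each level is at most $M-q$.

Assign the remaining mass at each level to the B-spline in $x_1$ with index $\min I_1+p+1$. It vanishes on $\omega_i$ for every $i\in I_1$. Now (S) holds with equality. On each box $\omega_i$ occurring in (12), we have by (1)
$$z(x)=HR\,\pi(i)+R\,\frac{\lambda\cdot(x-\xi_i^*)}{h}\,\mathbf e_1,$$
where $\mathbf e_1$ is the first unit vector in $\mathbb R^L$.

Choose nonzero numbers $\gamma_{d,i}$, $i\in I_d$, whose sum is zero for each $d$. Put
$$b_d:=\sum_{i\in I_d}\gamma_{d,i}B_i,\qquad \gamma_i:=\prod_d\gamma_{d,i_d}.$$

Consider the cubes with centers $HR\pi(i)$ and half-width $(p+1)DR+1$. By the choice of $H$, no outer B-spline meets two of them. We can therefore choose a tensor-product spline $\Phi$ of degree $q$ with integer knots such that, on the $i$-th cube,
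$$\partial_1^D\Phi(z)=\gamma_i^{-1}S_i\bigl((z-HR\pi(i))_1/R\bigr).$$
Indeed, take a $D$-fold antiderivative of the right side in $z_1$, expand it in B-splines, and keep those that meet the cube.

Since $\Phi\in C^D$, as $\eta\to0$ we have, uniformly in $x$,
$$\eta^{-D}\sum_{Y\subseteq\{1,\ldots,D\}}(-1)^{D-|Y|}\,\Phi\Bigl(z(x)+\eta\sum_{d\in Y}b_d(x_d)\,\mathbf e_1\Bigr)\longrightarrow\partial_1^D\Phi(z(x))\prod_db_d(x_d).$$
The limit equals (12) on the boxes $\omega_i$, and both vanish elsewhere.

The left side consists of $2^D$ trees. Each perturbation changes only positive weights and preserves their sum. So (S) still holds with equality for small $\eta$.

Under (B), omit the assignment of the remaining mass. The largest scaled weights of the $D$ variables sum to $O(R\mu_1\cdots\mu_D)$, which gives the second claim. ∎

### 6.3. Choice of the sizes

In (11), the leading digit is the most expensive. We therefore let each tree cover few indices in the first variable and progressively more in the later ones.

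**Proposition 6.3.** *There is a constant $T_0$ such that, for $T\ge T_0$,*
$$n_B(\epsilon,T)\lesssim K^D,\qquad n_S(\epsilon,T)\lesssim K^DX_D.$$
*If $L=1$ and $k=2$, then $n_S(\epsilon,T)\lesssim K^DX_{D-1}$.*

*Proof.* It suffices to use $O(T)$ trees, since replacing $T$ by $T/T_0$ changes (3) only by a constant factor.

Let $1\le N_0\le K$ and $X\ge1$. Set
$$N:=\lceil CN_0\rceil,\qquad R:=\lceil K/N_0\rceil,\qquad m_d:=\min\{N_0,X^{\rho^{d-1}/L}\}.$$
For large $C$, the error in Lemma 6.1 is at most $\epsilon/2$ whenever that lemma applies.

Split $\{1,\ldots,N\}$ into residue classes modulo $2p+2$, and split each class into groups. For each $d$, this gives a partition into $O(N_0/m_d)$ sparse sets of size $O(m_d)$. Apply Proposition 6.2 to every product of such sets and every $\lambda\in\Lambda$, with total error at most $\epsilon/2$.

We claim that
$$m_d^L\le Xm_1\cdots m_{d-1}.$$
If $m_1,\ldots,m_{d-1}$ are all less than $N_0$, the right side equals $X^{\rho^{d-1}}$. Otherwise $m_d=m_{d-1}$, and the claim follows by induction.

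Thus (11) can be met with $M^L\lesssim R^LXm_1\cdots m_D$. The number of trees $T'$ and the number of outer weights satisfy
$$T'\lesssim R^{D-1}\prod_{d=1}^D\frac{N_0}{m_d},\qquad T'M^L\lesssim R^{D-1+L}N_0^DX.\tag{13}$$

First take $X=X_D$ and $N_0=K$, so that $R=1$. Then
$$\prod_{d=1}^D\frac K{m_d}=\max_{0\le J\le D}\frac{K^J}{X^{\rho^J-1}}\le T,$$
and there are $O(K^DX_D)$ outer weights.

Next let $L=1$ and $k=2$. Take $X=X_{D-1}$ and $N_0=\min\{K,X^{2^{D-1}}\}$. Now $m_D=N_0$, and $m_d=\min\{K,X^{2^{d-1}}\}$ for $d<D$. By (13),
$$T'\lesssim\prod_{d=1}^{D-1}\frac K{m_d}\le T,\qquad T'M\lesssim K^DX_{D-1}.$$

Under (B), take $N_0=m_1=\cdots=m_D=K$ and use the last claim of Proposition 6.2. This gives $T'=O(1)$ and $M^L\lesssim K^D$.

In all three cases, the number of inner weights is $O(TK)=O(K^D)$. ∎

## 7. Expressive power under the two constraints

Recall that all levels have the same sizes, that $p,q\ge1$ are fixed, and that $\epsilon$ is sufficiently small.

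**Theorem 7.1.** *Let $1\le L<D$, $1\le k\le\infty$, and $q\ge r+D$. For $T\ge T_0$ in the range (2),*
$$n_B(\epsilon,T)\asymp K^D,\qquad T^{-L/(D-L)}K^DX_D\lesssim n_S(\epsilon,T)\lesssim K^DX_D.$$
*In particular, for fixed $T\ge T_0$, with constants that may depend on $T$,*
$$n_B(\epsilon,T)\asymp\epsilon^{-D/r},\qquad n_S(\epsilon,T)\asymp\epsilon^{-(D+L)/r}.$$
*The lower bounds hold for all $q\ge1$ and all $T$ in the range (2).*

*Proof.* Combine Corollary 4.3 with Propositions 5.2 and 6.3. For fixed $T$, use (4). ∎

**Theorem 7.2.** *Let $D\ge2$, $L=p=1$, $k=2$, and $q\ge r+D$. For $T\ge T_0$ in the range (2),*
$$n_S(\epsilon,T)\asymp K^D\max_{1\le J\le D-1}\Bigl(\frac{K^J}{T}\Bigr)^{1/(2^J-1)}.$$
*The lower bound holds for every $1\le k\le\infty$. So does the upper bound if $T\le K^{D-2+2^{1-D}}$.*

*Proof.* Propositions 5.3 and 6.3 give everything except the last claim. Under the additional assumption, the term $J=D-1$ in (3) gives $X_{D-1}^{2^{D-1}}\ge K$. Hence
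$$X_{D-1}^{2^D-1}=X_{D-1}^{2^{D-1}}X_{D-1}^{2^{D-1}-1}\ge K^D/T.$$
So $X_D=X_{D-1}$, and Theorem 7.1 applies. ∎

**Remark 7.3.** The networks in the proof of [2, Theorem 7.1] have $T=2D+1$ and $L=1$, and satisfy (S). For fixed degrees, Corollary 4.3 and Proposition 5.2 show that such an architecture can have accuracy $\epsilon$ only if
$$N\gtrsim\epsilon^{-1/r},\qquad M\gtrsim\epsilon^{-(D+1)/r}.$$
We do not claim that these sizes suffice with only $2D+1$ trees.

**Remark 7.4.** The loss disappears at $L=D$. Take $N=p+1$ and $y_\ell=2x_\ell/(p+1)$. By (1), these features satisfy (S) with equality. One tree then represents any tensor-product spline of degree $q$ on a uniform grid, at the price of a constant factor in $M$. By [2, Theorem 7.4], $O(K^D)$ weights suffice for $q\ge r-1$.

**Remark 7.5.** Equal sizes at all levels are used throughout the experiments in [2, Section 8], and this assumption matters for the exponent $D+L$. With unequal sizes, one can leave $L-1$ levels unused and obtain the upper bound $K^{D+1}$. We prove no lower bound for unequal sizes.

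## 8. Example: four input variables

Let $D=4$ and $q\ge r+4$, and fix a sufficiently large number of trees. Under (S), the number of weights has order $K^5$, $K^6$, and $K^7$ for $L=1,2,3$, respectively. For $L=4$ it falls back to $O(K^4)$. Under (B), $O(K^4)$ weights suffice in all four cases.

Now let $L=p=1$ and $k=2$, and allow $T\asymp K^\tau$ trees with $0<\tau<3$. By Theorem 7.2, the number of weights under (S) has order $K^{4+g}$, where
$$g=\begin{cases}1-\tau,&0<\tau\le1/2,\\(2-\tau)/3,&1/2\le\tau\le5/4,\\(3-\tau)/7,&5/4\le\tau<3.\end{cases}$$
Half of the excess exponent is removed by $K^{1/2}$ trees. Removing all of it takes $K^{3-o(1)}$ trees, essentially as many as plain ridge approximation needs.

## 9. Conclusion

We have shown that the two constraints proposed for ExSpliNet lead to different approximation orders. With a fixed number of trees and $L<D$ levels of equal size, the simplex normalization limits the worst-case rate with $n$ weights to $n^{-r/(D+L)}$. This rate is attained once the number of trees and the outer degree are large enough. Under the same conditions, the original constraint gives $n^{-r/D}$. It can be enforced by dividing the weights of a feature by the sum of their $D$ maxima instead of their total sum.

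These are asymptotic worst-case results. They do not address training, and our construction uses large outer weights. For a growing number of trees with $L\ge2$ or $p\ge2$, the factor $T^{L/(D-L)}$ in Theorem 7.1 remains open. So does the upper bound in Theorem 7.2 for $k\ne2$ and the largest values of $T$.
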